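# Single-shot phase retrieval with a Talbot reference wave: a Diophantine problem in Sobolev space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-shot holography asks for a complex signal $f$ from one intensity $|f+g|^2$, where $g$ is a known reference wave. Li, Fan and Han approximated Sobolev functions by using a different plane or spherical wave at each level of resolution. No single smooth reference wave gives exact recovery. We study the Talbot field, formed by one plane wave at distance $t$ behind a periodic grating with a jump. With this reference wave, one hologram determines every $f\in H^s(\mathbb R^d)$ if and only if $s\ge1/2$ and $t$ is irrational. For gratings made of equal cells and $s>1/2$, recovery is $\theta$-Hölder stable on balls of $H^s\cap L^\infty$ if and only if
$$\theta\le 1-\frac1{2s}\qquad\text{and}\qquad \inf_{q\ge1}\,q^{2s(1-\theta)/\theta}\operatorname{dist}(qt,\mathbb Z)>0 .$$
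The reconstruction is explicit and linear. For almost every $t$, pixels of side $h$ determine the signal up to an error of exact order $h^{s-1/2}$.

*Keywords:* phase retrieval, holography, Talbot effect, Sobolev space, Hölder stability, Diophantine approximation.

## 1. Introduction

A camera records the intensity of a wave and loses its phase. In holography, a known reference wave $g$ is added to the target signal $f$ before recording. The single-shot phase retrieval problem is to recover $f:\mathbb R^d\to\mathbb C$ from the one function
$$I(x)=|f(x)+g(x)|^2. \tag{1.1}$$
This gives one real equation for two real unknowns at each point, so recovery must use the regularity of $f$.

### 1.1. Background on single-shot holography in Sobolev space

Li, Fan and Han [7] posed this problem for $f\in H^s(\mathbb R^d)$, $s>d/2$. For each sampling step $h=2^{-j}$ they designed an admissible plane or spherical wave with wave number of order $1/h$. They then approximated $f$ from the intensities at neighbouring points. Their error bounds decay at most like $h$, and each new level requires a new reference wave and hence a new exposure.

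The change of wave cannot be avoided within smooth reference waves. Indeed,
$$|f+g|^2-|-f+g|^2=4\Re(f\bar g), \tag{1.2}$$
so the two signals $\pm i\varphi g$ have the same hologram for every real $\varphi\in C_c^\infty$.

Exact uniqueness from one hologram is known for much more rigid signals, such as radiating solutions of the Helmholtz equation [11] and fields produced by compactly supported samples [8]. For radiating solutions there are also asymptotic two-point formulas [12]. These results do not apply to general Sobolev functions.

### 1.2. The Talbot field as a reference wave and the related work

A grating turns one plane wave into plane waves of all levels at once. Write $e(x)=e^{2\pi ix}$. By a **grating** we mean a 1-periodic, piecewise $C^\infty$ function $G=\sum_n c_ne(n\,\cdot)$ with a jump $J\ne0$ at the origin. We call $G$ a **cell grating** if, for some $M$, it is constant on each interval $(j/M,(j+1)/M)$. Ronchi gratings and multilevel phase gratings are examples.

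In the Fresnel approximation, the field at $t$ Talbot lengths behind the grating is
$$g_t(x)=\sum_{n\in\mathbb Z}c_n\,e(nx_1-n^2t),\qquad x\in\mathbb R^d. \tag{1.3}$$
Talbot fields have been used as single-shot reference waves by Martínez-León et al. [9] and Siemion et al. [14]. Their configurations use self-images or fractional self-images, which occur at rational $t$.

At irrational $t$ the field is continuous (Oskolkov [13]) and has a fractal profile (Berry and Klein [3]). Kapitanski and Rodnianski [5] related its Besov regularity to the continued fraction of $t$. Two later results are closest to our uniqueness proof:

- Chousionis, Erdoğan and Tzirakis [4, Lemma 3.2] showed that, for almost every $t$, neither $\Re g_t$ nor $\Im g_t$ lies in $H^r$ with $r>1/2$.
- For the square wave and almost every $t$, Ataei [2, Lemma 5] showed that the high-frequency energy of every quadrature of $g_t$ is equidistributed.

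These works concern the regularity of the field and do not treat an inverse problem.

### 1.3. The single-shot phase retrieval problem and the main result

We ask: *at which distances behind a grating does one hologram determine the signal, and how does the stability depend on the distance?* To our knowledge this question has not been considered before.

Put $I_tf=|f+g_t|^2$, and let $\|\alpha\|$ be the distance from $\alpha\in\mathbb R$ to $\mathbb Z$. We say that $t$ is **of type** $\sigma$ if $\inf_{q\ge1}q^\sigma\|qt\|>0$, where $q$ runs over the integers. For fixed $R>0$ and $s>1/2$, let
$$\mathcal B=\{f:\ \|f\|_{H^s(\mathbb R^d)}\le R,\ \|f\|_\infty\le R\},\qquad \sigma_s=\frac{2s}{2s-1}.$$
In the range $s>d/2$ of [7], the $H^s$ norm already controls the supremum norm. Let $\Pi_K$ denote averaging over the pixels of the grid $K^{-1}\mathbb Z^d$. The next statement collects Theorems 4.2, 4.5 and 4.6.

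**Theorem 1.1.** *Let $d\ge1$ and let $G$ be a grating.*

1. *Let $s\ge0$ and let $\Omega$ be a nonempty open set. Then $(I_tf)|_\Omega$ determines $f|_\Omega$ within $H^s(\mathbb R^d)$ if and only if $s\ge1/2$ and $t\notin\mathbb Q$.*

2. *Let $G$ be a cell grating, $s>1/2$ and $\theta>0$. There is a constant $C$ such that*
$$\|f_1-f_2\|_2\le C\|I_tf_1-I_tf_2\|_2^{\theta}\qquad(f_1,f_2\in\mathcal B) \tag{1.4}$$
*if and only if $\theta\le1-\frac1{2s}$ and $t$ is of type $2s(1-\theta)/\theta$.*

3. *Let $G$ be a cell grating, $s>1/2$, and let $t$ be of type $\sigma_s$. Then $\Pi_KI_tf$ determines $f\in\mathcal B$ up to an $L^2$ error $O(K^{1/2-s})$. This order cannot be improved.*

**Remark 1.1.** The signal need not be small compared with the reference wave, and no global phase or conjugation ambiguity remains. The exponent in (3) exceeds that of [7] for every $s>d/2$ and does not saturate. The data in (3) are pixel averages, whereas [7] uses point samples.

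### 1.4. On the choice of the distance in Theorem 1.1

Let $\tau(t)=1+\inf\{\sigma: t\text{ is of type }\sigma\}\in[2,\infty]$ be the irrationality exponent of an irrational $t$. When $\tau(t)$ is finite, the supremum of the exponents in (1.4) is
$$\min\Big\{1-\frac1{2s},\ \frac{2s}{2s+\tau(t)-1}\Big\}.$$
There is therefore a transition at $\tau=2+\frac1{2s-1}$.

Almost every $t$, and every quadratic irrational, has $\tau(t)=2$ and attains the best exponent $1-\frac1{2s}$. At a Liouville distance, where $\tau(t)=\infty$, the hologram determines the signal but no Hölder estimate holds.

### 1.5. Outline of the paper

Section 2 collects standard tools. Section 3 gives a two-step scheme and estimates its error at admissible distances. Its key step, Lemma 3.1, factors the twin image into a quadratic Weyl sum and a chirp, each of which gives its own cancellation. Section 4 proves the main results, constructs the matching examples and ends with the rational distances.

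## 2. Preliminary

### 2.1. Denotations

We use $\widehat f(\xi)=\int f(x)e(-x\cdot\xi)\,dx$. A 1-periodic function $m$ has Fourier coefficients $\widehat m(k)$ and is regarded as a function of $x_1$ on $\mathbb R^d$. We write $g=g_t$.

Constants in $\lesssim$ may depend on $d,s,R,G$ and fixed cutoff functions. They do not depend on $t$ unless this is stated. We fix a smooth $\rho$ supported in $(-\frac34,\frac34)$ with $\rho=1$ on $[-\frac12,\frac12]$.

### 2.2. Preliminary of Sobolev space

For $s\ge0$ we have the product estimate [15, Lemma A.8] and, for fixed $\varphi\in C_c^\infty(\mathbb R^d)$, the localization estimate:
$$\big\||f|^2\big\|_{H^s}\lesssim\|f\|_\infty\|f\|_{H^s},\qquad \|\varphi m\|_{H^s}^2\lesssim\sum_n(1+|n|)^{2s}|\widehat m(n)|^2. \tag{2.1}$$
By the difference-quotient description of $H^{1/2}$, composition with a Lipschitz map vanishing at $0$ preserves $H^{1/2}$.

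Given an integer $L\ge1$, let $P_j$ be the Fourier projection onto $(j-\frac12)L\le\xi_1<(j+\frac12)L$. Let $V$ be the range of $P_0$. Conjugation exchanges the ranges of $P_j$ and $P_{-j}$. For $s>1/2$, the Cauchy–Schwarz inequality gives
$$\sum_{j\ne0}\|P_ju\|_2\lesssim L^{-s}\|u\|_{H^s}. \tag{2.2}$$

Let $m$ be bounded and periodic. On each fibre $\xi+\mathbb Z(1,0,\dots,0)$ of frequency space, $P_imP_j$ acts by a matrix $(\widehat m(a-b))_{a,b}$. Here $a$ and $b$ each run over $L$ consecutive integers, and $|a-b-(i-j)L|<L$. The norm of $P_imP_j$ is at most the supremum of the norms of these matrices. In particular,
$$\|P_imP_j\|_{\rm op}\le\sum_{|k-(i-j)L|<L}|\widehat m(k)|. \tag{2.3}$$

### 2.3. Preliminary of the Talbot field

The derivative $\mu=G'$ is a finite complex measure on $\mathbb R/\mathbb Z=[0,1)$. It has finitely many atoms, $\mu(\{0\})=J$, and
$$c_n=\frac1{2\pi in}\int e(-ny)\,d\mu(y),\qquad n\ne0. \tag{2.4}$$
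For a cell grating, $\mu$ is supported on $M^{-1}\mathbb Z$. We use two published results.

**Lemma 2.1.**

(i) (Arkhipov and Oskolkov [1].) *The sums $\sum_{0<|n|\le K}e(nx-n^2t)/n$ are bounded uniformly in $K,x,t$.*

(ii) (Oskolkov [13].) *If $G$ has bounded variation and $t$ is irrational, then $g_t$ is continuous.*

By (i) and (2.4), the field $g$ and its partial sums $g_{\le K}$ over $|n|\le K$ are bounded uniformly in $K$ and $t$.

### 2.4. Preliminary of exponential sums

A **weight** is a $C^2$ function supported in $[-8,8]$. Estimates involving a weight depend on a bound for its $C^2$ norm. For $X\ge1$ define
$$D(X)=\sup_{\beta\in\mathbb R}\sum_{|k|\le X}(1+X\|kt+\beta\|)^{-2}.$$
Then $1\le D(X)\le3X$. The same sum over any $O(X)$ consecutive integers is $O(D(X))$.

The next lemma is a smoothly weighted form of classical estimates of Weyl and Vinogradov (cf. [10]). We include the proof because the endpoints in Theorem 1.1 allow no logarithmic loss.

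**Lemma 2.2.** *Let $\psi$ be a weight, $X\ge1$ and $\beta\in\mathbb R$.*

(i) *$\big|\sum_n\psi(n/X)e(\beta n)\big|\lesssim X(1+X\|\beta\|)^{-2}$.*

(ii) *$\big|\sum_n\psi(n/X)e(\beta n-\alpha tn^2)\big|^2\lesssim XD(X)$ for $\alpha\in\{\frac12,1\}$.*

(iii) *If $a$ and $b$ each run over $L$ consecutive integers, then $\|(e(tab))_{a,b}\|_{\rm op}^2\lesssim LD(L)$.*

(iv) *If $\gcd(p,q)=1$ and $|t-p/q|\le q^{-2}$, then $D(X)\lesssim X/q+q/X$.*

*Proof.* (i) The sum is $O(X)$. Two summations by parts bound it by $O(X^{-1}\|\beta\|^{-2})$.

(ii) Expand the square and let $k$ be the difference of the two indices. Apply (i) to the weights $\psi(\cdot+k/X)\overline\psi$. This bounds the square by a constant times
$$X\sum_{|k|\le16X}(1+X\|2\alpha kt\|)^{-2}\lesssim XD(X).$$

(iii) Majorize the indicator of the range of $a$ by a translated nonnegative weight at scale $L$. By (i),
$$\sum_a\Big|\sum_bz_be(tab)\Big|^2\lesssim L\sum_{b,b'}|z_b||z_{b'}|(1+L\|(b-b')t\|)^{-2}\le LD(L)\sum_b|z_b|^2.$$

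(iv) Let $k$ run over $q$ consecutive integers. Modulo 1, the points $kt+\beta$ lie within $1/q$ of distinct points of a translate of $q^{-1}\mathbb Z$. Such a block contributes $\lesssim\sum_{j\ge0}(1+Xj/q)^{-2}\lesssim1+q/X$. There are $O(1+X/q)$ blocks. ∎

## 3. A scheme for single-shot phase retrieval and admissible distance

### 3.1. A two-step scheme

As in classical holography [6], we multiply the hologram by a read-out wave and keep the low frequencies. Fix $\chi\in C_c^\infty((1,2))$ with $\int\chi=1$. For an integer $N\ge1$, define
$$w(x)=w_N(x)=-\frac{2\pi i}{\bar J}\sum_n\frac nN\chi\Big(\frac nN\Big)e(nx_1-n^2t),$$
and define the real-linear operator
$$Eu=P_0(w\bar g\,u)+P_0(wg\,\bar u). \tag{3.1}$$
Its two terms are the direct image and the twin image.

> **Scheme 3.1.** The input is $Y=I_tf-|g|^2$ and two integers $L,N$.
>
> **Step (1).** Compute $P_0(wY)\in V$.
>
> **Step (2).** Output $S_{L,N}Y=\sum_{r\ge0}(\mathrm{Id}-E)^rP_0(wY)$.

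With a tilted plane wave, the low-pass filter removes the twin image. Here $g$ has diffraction orders near both $N$ and $-N$, so the twin image passes through the filter. It can only be small through cancellation.

### 3.2. Analysis of the direct and twin images

Let $A_k$ and $B_k$ be the Fourier coefficients of $w\bar g$ and $wg$. For $|u|\le3/4$ put $\psi_u(z)=\chi(z)z/(z-u)$. These are weights, uniformly in $u$.

**Lemma 3.1.** *Let $G$ be any grating. For $|k|\le N/2$,*
$$A_k=\frac{e(k^2t)}{\bar J}\int e(-ky)\,\frac1N\sum_n\psi_{k/N}\Big(\frac nN\Big)e\big(n(y-2kt)\big)\,d\bar\mu(y). \tag{3.2}$$
*Moreover, there is a complex measure $\nu$ on $\mathbb R$, independent of $k$, such that*
$$B_k=e(-tk^2/2)\int e(k\beta)\,d\nu(\beta)\quad(|k|\le N/2),\qquad|\nu|(\mathbb R)\lesssim\Big(\frac{D(N)}N\Big)^{1/2}. \tag{3.3}$$

*Proof.* Multiply the Fourier series and insert (2.4). This gives (3.2), and also
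$$B_k=\frac1{\bar JN}\int\sum_n\psi_{k/N}\Big(\frac nN\Big)e\big((n-k)y-tn^2-t(n-k)^2\big)\,d\mu(y).$$
Put $\ell=2n-k$, so that $n^2+(n-k)^2=(\ell^2+k^2)/2$. The condition $\ell\equiv k\pmod2$ has indicator $\frac12\sum_{a=0}^1e(a(\ell-k)/2)$. Therefore
$$B_k=\frac{e(-tk^2/2)}{2\bar J}\sum_{a=0}^1\int e\big(-k(y+a)/2\big)\,F_{y+a}(k/N)\,d\mu(y),$$
where
$$F_y(u)=\frac{\rho(u)}N\sum_{\ell\in\mathbb Z}\psi_u\Big(\frac\ell{2N}+\frac u2\Big)e\Big(\frac{\ell y-t\ell^2}2\Big).$$

The function $z\mapsto\rho(u)\psi_u((z+u)/2)$ and its first two $u$-derivatives are weights, uniformly in $u$. Lemma 2.2(ii) gives $\|F_y\|_{C^2}\lesssim(D(N)/N)^{1/2}$. Since $F_y$ is supported in $[-1,1]$, the same bound holds for $\|\widehat{F_y}\|_1$. Substituting
$$F_y(k/N)=\int\widehat{F_y}(\xi)e(k\xi/N)\,d\xi$$
proves (3.3). ∎

### 3.3. Admissible distance

For the rest of this section $G$ is a cell grating. Lemma 3.1 suggests the following counterpart of the admissibility condition in [7].

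**Definition 3.1.** Put $\Delta(L)=\min_{1\le k\le2L}\|2Mkt\|$. The distance $t$ is **$\gamma$-admissible at $(L,N)$** if
$$\Gamma(L,N):=\frac1{N\Delta(L)}+\Big(\frac{L\,D(L)\,D(N)}N\Big)^{1/2}\le\gamma.$$

Dirichlet's theorem gives $\Delta(L)\le1/(2L)$, so $\Gamma(L,N)\ge2L/N$.

Let $\mathcal K$ be a set of at most $2L$ consecutive integers. The points $2Mkt$, $k\in\mathcal K$, are $\Delta(L)$-separated modulo 1. Hence, if $X\Delta(L)\ge1$,
$$\sum_{k\in\mathcal K}(1+X\|2Mkt\|)^{-2}\lesssim1,\qquad\sum_{0<|k|<L}(1+X\|2Mkt\|)^{-2}\lesssim(X\Delta(L))^{-2}. \tag{3.4}$$

**Lemma 3.2.** *Suppose that $X\Delta(L)\ge1$. Let $W=\sum_n\psi(n/X)e(n(x_1-y)-n^2t)$, where $\psi$ is a weight and $y\in\mathbb R$. Then $\|WP_ju\|_2\lesssim X^{1/2}\|P_ju\|_2$ for all $j$.*

*Proof.* By Lemma 2.2(i), the $k$th coefficient of $|W|^2$ is
$$\lesssim X(1+X\|2kt\|)^{-2}\lesssim X(1+X\|2Mkt\|)^{-2}.$$
Thus $\|WP_j\|_{\rm op}^2=\|P_j|W|^2P_j\|_{\rm op}\lesssim X$ by (2.3) and (3.4). ∎

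Taking adjoints, we obtain for $N\Delta(L)\ge1$ that
$$\|P_0(wu)\|_2\lesssim N^{1/2}\|u\|_2,\qquad u\in L^2(\mathbb R^d). \tag{3.5}$$

**Proposition 3.3.** *There is $\gamma_0\in(0,\frac13]$, independent of $t,L,N$, with the following property. If $t$ is $\gamma_0$-admissible at $(L,N)$, then $L\le N/6$ and*
$$\|Eu-u\|_2\le\tfrac12\|u\|_2\quad(u\in V), \tag{3.6}$$
$$\|EP_ju\|_2\lesssim\|P_ju\|_2\quad\text{whenever }(|j|+1)L\le N/2. \tag{3.7}$$

*Proof.* Assume $\Gamma=\Gamma(L,N)\le1/3$, which gives $L\le N/6$. For the stated $j$, only coefficients with $|k|\le N/2$ occur in $P_0w\bar gP_j$ and $P_0wgP_{-j}$.

Consider the direct image first. For $y\in M^{-1}\mathbb Z$ we have $\|2Mkt\|\le M\|y-2kt\|$. By (3.2) and Lemma 2.2(i),
$$|A_k|\lesssim(1+N\|2Mkt\|)^{-2}.$$
For $k=0$, the atom at $0$ contributes a Riemann sum for $\int\chi$, and the other atoms contribute $O(N^{-2})$. So $A_0=1+O(1/N)$. Now (2.3) and (3.4) give
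$$\|P_0(w\bar g-1)P_0\|_{\rm op}\lesssim\Gamma,\qquad\|P_0w\bar gP_j\|_{\rm op}\lesssim1.$$

For the twin image, (3.3) gives
$$B_{a-b}=\int e(a\beta-ta^2/2)\;e(tab)\;e(-b\beta-tb^2/2)\,d\nu(\beta).$$
The outer factors are unitary diagonal matrices. By Lemma 2.2(iii),
$$\|P_0wgP_{-j}\|_{\rm op}\lesssim\big(LD(L)\big)^{1/2}\big(D(N)/N\big)^{1/2}\le\Gamma.$$
Both claims follow from (3.1) when $\gamma_0$ is small enough. ∎

We can now estimate the error of the scheme. The term $|f|^2$ is treated as an unknown background $v$.

**Theorem 3.4.** *Let $s>1/2$, and let $t$ be $\gamma_0$-admissible at $(L,N)$. Suppose that $Y=f\bar g+\bar fg+v+\varepsilon$ with $f,v\in H^s$ and $\varepsilon\in L^2$. Then*
$$\|f-S_{L,N}Y\|_2\lesssim(L^{-s}+N^{1/2-s})\big(\|f\|_{H^s}+\|v\|_{H^s}\big)+N^{1/2}\|\varepsilon\|_2. \tag{3.8}$$
*In particular, for $f_1,f_2\in\mathcal B$,*
$$\|f_1-f_2\|_2\lesssim L^{-s}+N^{1/2-s}+N^{1/2}\|I_tf_1-I_tf_2\|_2. \tag{3.9}$$

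*Proof.* By (3.6), the series in Scheme 3.1 converges to $(E|_V)^{-1}P_0(wY)$, and this inverse has norm at most 2. Hence
$$\|S_{L,N}Y-P_0f\|_2\le2\big\|E(f-P_0f)+P_0(wv)+P_0(w\varepsilon)\big\|_2.$$
Put $j_0=\lfloor N/(2L)\rfloor-1$. We bound the four contributions to the right-hand side.

- The blocks $P_jf$ with $0<|j|\le j_0$ contribute $\lesssim L^{-s}\|f\|_{H^s}$, by (3.7) and (2.2).
- The sum of the blocks with $|j|>j_0$ has spectrum in $|\xi_1|\ge N/2-3L/2\ge N/4$. Since $g$ is bounded, (3.5) shows that it contributes $\lesssim N^{1/2-s}\|f\|_{H^s}$.
- Only frequencies of $v$ with $|\xi_1|\ge N/2$ affect $P_0(wv)$. By (3.5), this term is $\lesssim N^{1/2-s}\|v\|_{H^s}$.
- The noise term is $\lesssim N^{1/2}\|\varepsilon\|_2$, again by (3.5).

Adding $\|f-P_0f\|_2\lesssim L^{-s}\|f\|_{H^s}$ proves (3.8).

For (3.9), take $f=f_1-f_2$, $v=|f_1|^2-|f_2|^2$ and $\varepsilon=I_tf_2-I_tf_1$. Then $Y=0$, and $\|v\|_{H^s}\lesssim1$ by (2.1). ∎

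**Remark 3.1.** The model (1.3) has infinitely many diffraction orders, which is a physical idealization. Theorem 3.4 uses only the orders $|n|\le5N/2$ and a bound for $\|g\|_\infty$. It therefore remains valid when the higher orders are cut off.

### 3.4. A class of admissible distances

**Proposition 3.5.** *Let $t$ be of type $\sigma\ge1$. There is a constant $C_0$, depending also on $t$ and $\sigma$, such that $t$ is $\gamma_0$-admissible at $(L,N)$ whenever $N\ge C_0L^\sigma$.*

*Proof.* Constants here may depend on $t$ and $\sigma$. The hypothesis gives $\Delta(L)\gtrsim L^{-\sigma}$.

Given $X\ge1$, put $Z=X^{2\sigma/(\sigma+1)}$. Dirichlet's theorem provides coprime $p,q$ with $1\le q\le Z$ and $|qt-p|\le1/Z$. The hypothesis forces $q\gtrsim Z^{1/\sigma}=X^{2/(\sigma+1)}$. Lemma 2.2(iv) then gives $D(X)\lesssim X^{(\sigma-1)/(\sigma+1)}$. Consequently
$$\Gamma(L,N)\lesssim\frac{L^\sigma}N+\Big(\frac{L^\sigma}N\Big)^{1/(\sigma+1)}.\qquad∎$$

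## 4. Talbot interference based phase retrieval for functions in Sobolev space

### 4.1. The first main result: uniqueness

In this subsection $G$ is an arbitrary grating. We begin with a linear statement.

**Proposition 4.1.** *Let $t$ be irrational. If $u,v\in H^{1/2}(\mathbb R^d)$ and $u\bar g+\bar ug+v=0$ almost everywhere, then $u=0$.*

*Proof.* Let $N\to\infty$ through the denominators of the convergents of $t$. By Lemma 2.2(iv), $D(N)\lesssim1$.

Choose a smooth $\omega$ supported in $\frac14\le|z|\le3$ and equal to 1 for $\frac12\le|z|\le\frac52$. Put $g^{(N)}=\sum_n\omega(n/N)c_ne(nx_1-n^2t)$. Lemma 2.2(ii) and (2.4) give
$$\|w\|_\infty\lesssim N^{1/2},\qquad\|g^{(N)}\|_\infty\lesssim N^{-1/2}.$$
Thus $w\overline{g^{(N)}}$ and $wg^{(N)}$ are uniformly bounded. Their coefficients for $|k|\le N/2$ are $A_k$ and $B_k$.

Fix $k$. By (3.3), $B_k\to0$. The normalized sum in (3.2) is bounded. It tends to 1 if $y\equiv2kt\pmod1$, and to 0 otherwise. By dominated convergence, $A_k$ tends to the $k$th coefficient of
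$$A_\infty(x)=\frac1{\bar J}\sum_k\overline{\mu(\{2kt\})}\;e(kx_1-k^2t).$$
The points $2kt$ are distinct modulo 1, and $\mu$ has finitely many atoms. So $A_\infty$ is a trigonometric polynomial with constant term 1. Functions with compact spectrum are dense in $L^1$, and therefore
$$w\overline{g^{(N)}}\to A_\infty,\qquad wg^{(N)}\to0\qquad\text{weak-}*\text{ in }L^\infty(\mathbb R^d). \tag{4.1}$$

Let $\phi$ be a Schwartz function with compact spectrum. Let $u_N,v_N$ be the parts of $u,v$ with $|\xi_1|\le N/4$. Then
$$\|u-u_N\|_2+\|v-v_N\|_2=o(N^{-1/2}),\qquad\|\phi w\|_2=O(N^{1/2}).$$
Also $\int\phi wv_N=0$ for large $N$. Integrating the hypothesis against $\phi w$ gives
$$\int\phi u_N\,w\bar g+\int\phi\overline{u_N}\,wg\longrightarrow0.$$

For large $N$, the integrable functions $\phi u_N$ and $\phi\overline{u_N}$ have spectrum in $|\xi_1|\le N/3$. We may therefore replace $g$ by $g^{(N)}$ in both integrals. These functions converge in $L^1$ to $\phi u$ and $\phi\bar u$, so (4.1) yields $\int\phi uA_\infty=0$.

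Since $\phi$ is arbitrary, $uA_\infty=0$. As $A_\infty\ne0$ almost everywhere, $u=0$. ∎

**Theorem 4.2.** *Let $s\ge0$ and let $\Omega$ be nonempty and open. The following are equivalent.*

(a) *If $f_1,f_2\in H^s(\mathbb R^d)$ and $I_tf_1=I_tf_2$ a.e. on $\Omega$, then $f_1=f_2$ a.e. on $\Omega$.*

(b) *$s\ge1/2$ and $t$ is irrational.*

*Proof.* Assume (b), and let $f_1,f_2$ be as in (a). For real $\varphi\in C_c^\infty(\Omega)$, put
$$u=\varphi\,\frac{f_1-f_2}{1+|f_1|^2+|f_2|^2},\qquad v=\varphi\,\frac{|f_1|^2-|f_2|^2}{1+|f_1|^2+|f_2|^2}.$$
Both fractions are Lipschitz functions of $(f_1,f_2)$ that vanish at the origin. Hence $u,v\in H^{1/2}$. Equality of the holograms gives $u\bar g+\bar ug+v=0$. By Proposition 4.1, $u=0$, and (a) follows.

Now suppose that (b) fails. If $s<1/2$, then $\varphi g\in H^s$ for every $\varphi\in C_c^\infty$, by (2.1) and (2.4). If $t$ is rational, then $n\mapsto e(-n^2t)$ is periodic. So $g$ is a finite linear combination of translates of $G$ and is smooth on some ball in $\Omega$.

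In both cases there is a real nonzero $\varphi\in C_c^\infty(\Omega)$ with $\varphi g\in H^s$. Take $f=i\varphi g$, or $f=\varphi$ if $\varphi g=0$. By (1.2), the pair $\pm f$ violates (a). ∎

**Remark 4.1.** (1) Take $u$ to be a constant multiple of a real cutoff in Proposition 4.1. It follows that, at *every* irrational $t$, no quadrature $\Re(\zeta g_t)$ with $\zeta\ne0$ belongs to $H^{1/2}$ on any interval. For piecewise smooth data this sharpens [4, Lemma 3.2].

(2) In particular, the open set $\{g_t\ne0\}$ is dense. Uniqueness on $H^s(\mathbb R^2)$, $s>1$, therefore also holds for the field $g_t(x_1)g_t(x_2)$ of a crossed grating, such as a checkerboard phase grating. To see this, apply Theorem 4.2 on almost every line $x_2=\text{const}$ with $g_t(x_2)\ne0$, and use the continuity of the signals.

### 4.2. The second main result: the exact Hölder exponents

From now on $G$ is a cell grating and $s>1/2$. By (1.2), a signal $f$ is hard to distinguish from $-f$ when $\Re(f\bar g)$ is small. We construct two families of such signals. The first follows the oscillation of $g$.

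**Lemma 4.3.** *Let $\varphi\in C_c^\infty(\mathbb R^d)$ be real with $\varphi g\ne0$, and put $f_K=iK^{1/2-s}\varphi g_{\le K}$. Then*
$$\|f_K\|_{H^s}+\|f_K\|_\infty\lesssim1,\qquad\|\Re(f_K\bar g)\|_2\lesssim K^{-s},\qquad K^{s-1/2}\|f_K\|_2\to\|\varphi g\|_2>0.$$

*Proof.* The first bound follows from (2.1), the estimate $|c_n|\lesssim1/(1+|n|)$ and Lemma 2.1(i). The other two follow from $\|\varphi(g_{\le K}-g)\|_2\lesssim K^{-1/2}$ and the identity $\Re(ig_{\le K}\bar g)=\Re(i(g_{\le K}-g)\bar g)$. ∎

The second family is supported where $g$ is almost constant.

**Lemma 4.4.** *For every $t\in\mathbb R$ and every integer $q\ge1$ there is $f\in C_c^\infty(\mathbb R^d)$ such that*
$$\|f\|_{H^s}+\|f\|_\infty\lesssim1,\qquad\|f\|_2\gtrsim q^{-s},\qquad\|\Re(f\bar g_t)\|_2\lesssim q^{-s}\|qt\|^{1/2}.$$

*Proof.* Write $t=p/q+\eta$ with $|\eta|=\|qt\|/q$, and put $Q=Mq$. The derivative of $g_{p/q}$ has Fourier coefficients
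$$a_n=e(-n^2p/q)\int e(-ny)\,d\mu(y).$$
This sequence is bounded and $Q$-periodic. Hence $g_{p/q}$ is constant on each cell $(j/Q,(j+1)/Q)$.

The function $g_t-g_{p/q}$ has coefficients $a_nr(n)/(2\pi i)$, where
$$r(\xi)=\frac{e(-\eta\xi^2)-1}\xi,\qquad r(0)=0.$$
We have $|r'|\le6\pi|\eta|$ on $\mathbb R$, and $|r(n)|\le4/(1+|n|)$ on $\mathbb Z$. Parseval's identity and the periodicity of $a_n$ give
$$
\begin{aligned}
\int_0^1|1-e(Qx)|^2|g_t-g_{p/q}|^2\,dx&\lesssim\sum_n|r(n)-r(n-Q)|^2\\
&\lesssim\sum_n\min\Big\{Q|\eta|,\frac1{1+|n|}\Big\}^2\lesssim Q|\eta|.
\end{aligned}
$$

On the middle third of each cell, $|1-e(Qx)|\ge1$. There are $Q$ cells in a period. So for some $j$ and some $z\in\mathbb C$, the integral of $|g_t-z|^2$ over the middle third of the $j$th cell is $\lesssim|\eta|$.

Choose $|\zeta|=1$ with $\Re(\zeta\bar z)=0$. Fix a real nonzero $\varphi\in C_c^\infty((\frac13,\frac23)^d)$, and set
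$$f(x)=\zeta Q^{1/2-s}\varphi(Qx_1-j,x_2,\dots,x_d).$$
The first two claims follow by scaling. Finally,
$$\|\Re(f\bar g_t)\|_2=\big\|\Re\big(f\,\overline{(g_t-z)}\big)\big\|_2\lesssim Q^{1/2-s}|\eta|^{1/2}\lesssim q^{-s}\|qt\|^{1/2}.\qquad∎$$

These two families account for every failure of Hölder stability.

**Theorem 4.5.** *Let $\theta>0$ and $\sigma=2s(1-\theta)/\theta$. Estimate (1.4) holds for some $C$ if and only if $\theta\le1-\frac1{2s}$ and $t$ is of type $\sigma$.*

*Proof.* Constants here may depend on $t$ and $\theta$.

*Necessity.* Multiply the functions of Lemmas 4.3 and 4.4 by a small constant so that they lie in $\mathcal B$, and apply (1.4) to the pairs $\pm f$.

Lemma 4.3 gives $K^{1/2-s}\lesssim K^{-s\theta}$ for large $K$, so $\theta\le1-\frac1{2s}$. Lemma 4.4 gives $q^{-s}\lesssim(q^{-s}\|qt\|^{1/2})^\theta$ for all $q$. This says that $\|qt\|\gtrsim q^{-\sigma}$.

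*Sufficiency.* The condition $\theta\le1-\frac1{2s}$ is equivalent to $\sigma\ge\sigma_s$, that is, to $\sigma(s-\frac12)\ge s$. Put $\delta=\|I_tf_1-I_tf_2\|_2$. Apply Proposition 3.5 and (3.9) with $N=\lceil C_0L^\sigma\rceil$. For every integer $L\ge1$ we obtain
$$\|f_1-f_2\|_2\lesssim L^{-s}+L^{\sigma/2}\delta.$$
If $0<\delta\le1$, take $L=\lceil\delta^{-2/(2s+\sigma)}\rceil$. The right-hand side is then $\lesssim\delta^{2s/(2s+\sigma)}=\delta^\theta$. If $\delta=0$, let $L\to\infty$. If $\delta>1$, use $\|f_1-f_2\|_2\le2R$. ∎

By (3.8), Scheme 3.1 with the same $L$ and $N$ attains the error $O(\delta^\theta)$ from a hologram with noise of $L^2$ norm at most $\delta\le1$.

### 4.3. Recovery from pixel averages

In this subsection constants may depend on $t$.

**Theorem 4.6.** *Let $t$ be of type $\sigma_s$. For all integers $K\ge1$ and all $f_1,f_2\in\mathcal B$,*
$$\|f_1-f_2\|_2\lesssim K^{1/2-s}+K^{1/2}\|\Pi_K(I_tf_1-I_tf_2)\|_2. \tag{4.2}$$
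*Conversely, for every large $K$ there are $f_1,f_2\in\mathcal B$ with $\Pi_KI_tf_1=\Pi_KI_tf_2$ and $\|f_1-f_2\|_2\gtrsim K^{1/2-s}$.*

*Proof.* Put $u=f_1-f_2$, $v=|f_1|^2-|f_2|^2$ and $Z=u\bar g+\bar ug+v=I_tf_1-I_tf_2$. Let $T$ be the Fourier projection onto the complement of $[-K/2,K/2]^d$.

On that cube, the multiplier of a moving pixel average has modulus at least $(2/\pi)^d$. The sampling theorem therefore gives $\|Z-TZ\|_2\lesssim\|\Pi_K(Z-TZ)\|_2$. Hence
$$\|Z\|_2\lesssim\|\Pi_KZ\|_2+\|TZ\|_2. \tag{4.3}$$

Let $b\in(0,\frac12)$ be a constant to be chosen. Put $N=\lfloor bK\rfloor$ and $L=\lfloor(N/C_0)^{1/\sigma_s}\rfloor$. We may assume $L\ge1$, because (4.2) is trivial for bounded $K$. Then $t$ is $\gamma_0$-admissible at $(L,N)$, and $L^{-s}\lesssim N^{1/2-s}$.

Let $g^\flat=\sum_n\rho(2n/K)c_ne(nx_1-n^2t)$. This function is uniformly bounded and has frequencies $|n|\le3K/8$. Thus only frequencies $|\xi|\ge K/8$ of $u$ and $v$ affect $T(u\overline{g^\flat}+\bar ug^\flat+v)$, and its norm is $\lesssim K^{-s}$.

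By (2.4),
$$g-g^\flat=\sum_{X\in\{K/2,K,2K,\dots\}}\frac1X\int W_{X,y}\,d\mu(y),$$
where $W_{X,y}$ is the function of Lemma 3.2 with weight $(\rho(z/2)-\rho(z))/(2\pi iz)$. Every such $X$ is at least $N$. That lemma and (2.2) give
$$\|(g-g^\flat)u\|_2\lesssim K^{-1/2}\sum_j\|P_ju\|_2\lesssim K^{-1/2}(\|u\|_2+L^{-s}).$$
Inserting these bounds in (4.3) and (3.9), we find
$$\|u\|_2\lesssim N^{1/2-s}+N^{1/2}\|\Pi_KZ\|_2+b^{1/2}\|u\|_2,$$
with a constant independent of $b$. Choosing $b$ small proves (4.2).

For the converse, $g$ is continuous by Lemma 2.1(ii). So there are an open cube $U$ and $|\zeta|=1$ such that $\Re(\zeta\bar g)\gtrsim1$ on $U$. Take $f_K$ from Lemma 4.3 with $\varphi$ supported in $U$. For large $K$, every pixel $\mathcal Q$ meeting $\operatorname{supp}\varphi$ lies in $U$.

Let $\varphi_{\mathcal Q}$ be a fixed nonnegative smooth bump rescaled to $\mathcal Q$. Summing over these pixels, put
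$$r=\zeta\sum_{\mathcal Q}\frac{\int_{\mathcal Q}\Re(f_K\bar g)}{\int\varphi_{\mathcal Q}\,\Re(\zeta\bar g)}\,\varphi_{\mathcal Q}.$$
Then $\Pi_K\Re((f_K-r)\bar g)=0$. Each coefficient is bounded by a constant times the mean of $|\Re(f_K\bar g)|$ over $\mathcal Q$. Hence $\|r\|_\infty\lesssim1$ and $\|r\|_2\lesssim K^{-s}$.

The bumps have disjoint supports, so $\|r\|_{H^m}\lesssim K^{m-s}$ for $m=\lceil s\rceil$. Interpolation gives $\|r\|_{H^s}\lesssim1$. For a small constant $c$, the signals $\pm c(f_K-r)$ lie in $\mathcal B$. They have the same pixel data by (1.2), and their distance is $\gtrsim K^{1/2-s}$. ∎

### 4.4. A final remark: the ambiguity at rational distances

The configurations of [9, 14] use rational distances, where uniqueness fails. Our estimates measure this failure. Put
$$\operatorname{amb}(t)=\sup\{\|f_1-f_2\|_2:\ f_1,f_2\in\mathcal B,\ I_tf_1=I_tf_2\}.$$

**Proposition 4.7.** *Let $t=p/q$ be in lowest terms, with partial quotients bounded by $a\ge1$. Then, with constants independent of $t$,*
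$$q^{-s}\lesssim\operatorname{amb}(p/q)\lesssim\min\{q^{-1/2},a/q\}^s.$$

*Proof.* The lower bound is Lemma 4.4 with $\|qt\|=0$.

For the upper bound, suppose that $LD(L)\le cq$ for a small constant $c$. Then $4ML<q$, so $\Delta(L)\ge1/q$. Lemma 2.2(iv) gives $D(N)\lesssim N/q$ for $N\ge q$. Thus $t$ is $\gamma_0$-admissible at $(L,N)$ for all large $N$. Letting $N\to\infty$ in (3.9) gives $\operatorname{amb}(t)\lesssim L^{-s}$.

We always have $D(L)\le3L$. Consecutive denominators of convergents have ratio at most $a+1$, so Lemma 2.2(iv) also gives $D(L)\lesssim a$ for $L\le q$. We may therefore take $L=\lfloor c'\max\{q^{1/2},q/a\}\rfloor$ with $c'$ small. If this integer is zero, the bound is trivial. ∎

For example, at a ratio $p/q$ of consecutive Fibonacci numbers the ambiguity has exact order $q^{-s}$. At the limit distance $(\sqrt5-1)/2$ it vanishes, and recovery is stable with the best exponent $1-\frac1{2s}$.
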